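# Sign Changes of Local Corrections Dominating the James-Stein Estimator and Its Positive Part, in Fixed and Large Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** *We estimate the mean of $X\sim\mathcal N_p(\theta,\sigma^2I_p)$, $p\ge3$, under quadratic loss. The James-Stein estimator is $(1-b/W)X$, where $W=\|X\|^2$ if $\sigma^2=1$ is known, and $W=\|X\|^2/S^2$ if $\sigma^2$ is estimated by an independent $S^2\sim\sigma^2\chi^2_n$. Benmansour and Mourid improve it by a positive correction $\psi(W)X$ located in $W\le b$. We ask what happens when $\psi$ must vanish for $W\le a$. We show that an improvement exists on every interval of values of $W$, and that its least number of sign changes equals $2m$ when $b_m\le a<b_{m+1}$. The thresholds $b=b_1<b_2<\cdots$ are determined by the critical points of mixtures of densities of $W$. For $a\ge b$ the same holds for the positive-part estimator. If $p\to\infty$ and $a/b\to1+c>1$, the least number of sign changes is asymptotic to an explicit multiple of $p$ when $\sigma^2$ is known or $n/p$ has a finite positive limit. It stays bounded when $n$ is fixed.*

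**Keywords:** *James-Stein estimator, positive-part estimator, non-central chi-square distribution, quadratic risk, sign changes, total positivity.*

## I. Introduction

Let $X\sim\mathcal N_p(\theta,\sigma^2I_p)$ with $p\ge3$, and let $R(\delta,\theta)=E\|\delta-\theta\|^2$ be the risk of an estimator $\delta$. When $\sigma^2$ is unknown we also observe $S^2\sim\sigma^2\chi_n^2$, $n\ge1$, independent of $X$. Put

$$W=\|X\|^2,\quad b=p-2\qquad\text{if }\sigma^2=1\text{ is known},$$

$$W=\frac{\|X\|^2}{S^2},\quad b=\frac{p-2}{n+2}\qquad\text{if }\sigma^2\text{ is unknown}.$$

The estimator of W. James and C. Stein [7] is $\delta_{JS}=(1-b/W)X$. A.J. Baranchik [1] showed that it is dominated by its positive part $\delta^+_{JS}=(1-b/W)_+X$. Many later improvements have the form

$$\delta_\psi=\delta_{JS}+\psi(W)X \tag{1.1}$$

with $\psi\ge0$. This is the case for those of T.F. Li and W.H. Kuo [11], T. Kubokawa [10], and Y. Maruyama and A. Takemura [12], [13].

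D. Benmansour and T. Mourid [2] obtained *local* improvements: for known variance, their positive function $\psi$ is supported in an interval contained in $[0,b]$.

G. Casella and J.T. Hwang [4] studied the risk ratio of $\delta_{JS}$ to $X$ when $\|\theta\|^2/(p\sigma^2)\to c>0$. A. Hamdaoui, N. Mezouar, D. Benmansour and D. Bouguenna [5] examined the families of [11] and [2] in this regime, and obtained the same limit $c/(1+c)$. For the second family the reason is its support. The ratio $W/b$ concentrates at $1+c$ (provided $n\to\infty$ when $\sigma^2$ is unknown), so the correction is almost never applied. This raises the question of the present paper. *Can the correction be moved out to where the observations fall, and what must it look like there?*

The closest earlier work is that of P.Y.-S. Shao and W.E. Strawderman [15]. They dominate $\delta^+_{JS}$ by a small W-shaped perturbation located in $p-2\le\|X\|^2\le p$. N. Sugiura and Y. Takagi [16] treat an unknown covariance matrix. Since $\delta_{JS}$ is not generalized Bayes, the theory of L.D. Brown [3] suggests that local improvements also exist farther out. To our knowledge, neither their construction on an arbitrary interval nor the oscillation they require has been studied.

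The *number of sign changes* of a measurable $\psi$ is the least $r$ such that $\psi(w)\prod_{i=1}^r(w-w_i)$ has constant sign almost everywhere, for some $w_1<\dots<w_r$. It is infinite if no such $r$ exists. For $a>0$ define

$$N(a)=\min\{\text{number of sign changes of }\psi:\ \psi=0\text{ on }(0,a],\ \delta_\psi\text{ dominates }\delta_{JS}\},$$

with $\min\emptyset=\infty$. Our first aim is to determine $N(a)$ for all $p$, $n$ and $a$. The bound $p-2$ of [2] turns out to be the first of an infinite sequence of thresholds, each of which costs two more sign changes. Our second aim is to evaluate $N(a)$ in the regime of [5]. For known variance we obtain, as $p\to\infty$ and $a/p\to1+c>1$,

$$\frac{N(a)}p\longrightarrow\kappa(c)=\frac{e^y\sinh^2y+1-\cosh y}{2},\qquad\text{where } y>0,\quad e^y\cosh^2y=1+c. \tag{1.2}$$

The tools are classical: Tchebycheff systems (S. Karlin and W.J. Studden [8]) and weighted polynomials (E.B. Saff and V. Totik [14]). The proof relates $N(a)$ to the modes of mixtures. For Gaussian mixtures with bounded means, the order of the largest number of modes was found by N. Kashyap and M. Krishnapur [9].

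Section II computes the risk difference. Section III contains the exact result and its limits. Section IV gives some numerical values, and three technical lemmas are placed in the appendix.

## II. Preliminary

Put $\nu=(p-2)/2$, $\eta=(n+2)/2$, $\mu=\|\theta\|^2/(2\sigma^2)$ and $P_j(\mu)=e^{-\mu}\mu^j/j!$. We replace $W$ by a variable $x$ in an interval $I$, and $t\in I$ always denotes the point corresponding to $W=a$.

**$\sigma$ known:** $x=W/2$, $I=(0,\infty)$, $\chi=x\psi$, and

$$\Omega(x)=e^{-x},\qquad \alpha_j=\frac1{\Gamma(j+\nu+1)},\qquad A=4,\qquad A_j=2.$$

Let $K_j$ be the Gamma$(j+\nu)$ density.

**$\sigma$ unknown:** $x=W/(1+W)$, $I=(0,1)$, $\chi=x\psi/(1-x)$, and

$$\Omega(x)=(1-x)^\eta,\qquad \alpha_j=\frac{\Gamma(j+\nu+\eta)}{\Gamma(\eta)\Gamma(j+\nu+1)},\qquad A=\frac{2n(\nu+\eta)}{\eta},\qquad A_j=n(j+\nu+\eta).$$

Let $K_j$ be the Beta$(j+\nu,\eta)$ density.

In both cases put $k_j(x)=\alpha_jx^{j+\nu}\Omega(x)$ and

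$$k(\mu,x)=\sum_{j\ge0}P_j(\mu)k_j(x),\qquad K(\mu,x)=\sum_{j\ge0}P_j(\mu)K_j(x).$$

Up to a constant factor, $k(\mu,x)$ is the density of $W$ at the point corresponding to $x$. Direct differentiation gives $k_j'=K_j-K_{j+1}$, hence

$$\partial_xk=-\partial_\mu K. \tag{2.1}$$

Both kernels have the form $e^{-\mu}g(x)\mathcal E(\mu x)$, where $g>0$ is smooth and $\mathcal E$ is entire with positive Taylor coefficients. In such a series any finite set of terms is negligible at $+\infty$. Therefore, with $T_l(w)=\sum_j(1+j)^l\alpha_jw^j/j!$, we have as $\mu\to\infty$, locally uniformly on $I$,

$$\frac{\mathcal E(\mu x)}{\mathcal E(\mu x')}\to0\ \ (x<x'),\qquad \frac{T_l(\mu x)}{T_{l+1}(\mu x)}\to0,\qquad \partial_x^lk\sim e^{-\mu}\Omega(x)x^{\nu-l}T_l(\mu x). \tag{2.2}$$

The first relation also applies to each $T_l$.

A *mixture with $m$ components* is a function $F=\sum_{i=1}^m\pi_ik(\mu_i,\cdot)$ with $\pi_i>0$ and distinct $\mu_i\ge0$. It tends to $0$ at both ends of $I$, and $F'>0$ near $0$. By (2.1) and Lemma 9 of the appendix, it has at most $2m-1$ critical points. Zeros and critical points are always counted with multiplicity.

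**Lemma 1** *Suppose that $\delta_\psi$ has finite risk everywhere. Put $H(\mu)=\int\chi(x)K(\mu,x)\,dx$ and $u_j=A_j\int\chi^2k_j\,dx/x$. Then*

$$\frac{R(\delta_{JS},\theta)-R(\delta_\psi,\theta)}{\sigma^2}=-AH'(\mu)-\sum_jP_j(\mu)u_j, \tag{2.3}$$

*and $-H'(\mu)=\int\chi\,\partial_xk\,dx$. Moreover, for a constant $C=C(p,n)$,*

$$\Big(\int|\chi|K_j\Big)^2\le C(j+\nu)u_j. \tag{2.4}$$

**Proof.** We use the Poisson representation of [7]. Let $J$ be Poisson with mean $\mu$, and let $\|X\|^2/\sigma^2\sim\chi^2_{p+2J}$ given $J$. Then $E\{\psi\,\langle\theta,X\rangle\}=\sigma^2E\{2J\psi\}$. The left side of (2.3) is thus the expectation of

$$4J\psi-\{2(1-b/W)\psi+\psi^2\}\|X\|^2/\sigma^2. \tag{2.5}$$

For known $\sigma$, given $J=j$, the variable $x$ has density $k_j$, and (2.5) equals $4(j+\nu-x)\psi-2x\psi^2$. Here $j+\nu-x=xk_j'/k_j$.

For unknown $\sigma$, given $J=j$, the variable $x$ has density $nk_j/\{2(1-x)^2\}$, and $E(\|X\|^2/\sigma^2\mid x,j)=2(j+\nu+\eta)x$. The conditional mean of (2.5) is

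$$\frac{4(\nu+\eta)}{\eta}\{j+\nu-(j+\nu+\eta)x\}\psi-2(j+\nu+\eta)x\psi^2,$$

and the expression in braces is $x(1-x)k_j'/k_j$.

In both cases the $j$-th term is $A\int\chi k_j'-u_j$, which gives (2.3). The integral $\int xK_j^2/k_j$ equals $j+\nu$ in the first case and $(j+\nu)(j+\nu+\eta-1)/(\eta-1)$ in the second. So (2.4) follows from the Cauchy-Schwarz inequality. Since $\sum P_j(\mu)u_j<\infty$ for all $\mu$, (2.4) also justifies the termwise operations. ■

The next proof is the differential inequality argument of J.L. Hodges and E.L. Lehmann [6].

**Lemma 2** *If $\delta_\psi$ dominates $\delta_{JS}$, then $H>0$ and $H'<0$ on $[0,\infty)$.*

**Proof.** The function $\chi$ is not null, so every $u_j$ is positive and (2.3) gives $H'<0$. By (2.4) and the Cauchy-Schwarz inequality,

$$H^2\le C(\mu+\nu)\sum_jP_ju_j\le-CA(\mu+\nu)H'.$$

If $H(\mu_0)\le0$, then for $\mu>\mu_0$ the function $1/H$ is negative and has derivative at least $1/\{CA(\mu+\nu)\}$. This is impossible, because that bound is not integrable at infinity. ■

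## III. Main results

### 3.1. The exact number of sign changes

For $m\ge1$, we say that $(P_m)$ *holds at* $t$ if some mixture $F$, with any number of components, satisfies

$$F^{(l)}(t)=0\quad(1\le l\le2m-2),\qquad F^{(2m-1)}(t)\le0. \tag{3.1}$$

We first construct a correction when $(P_m)$ fails. We then show that certain mixtures rule corrections out.

**Lemma 3** *Suppose that $(P_m)$ fails at $t$. Then there is a real polynomial $Q$ of degree $2m-2$ such that*

$$Q(\partial_x)\partial_xk(\mu,t)>0\qquad\text{for all }\mu\ge0. \tag{3.2}$$

*Moreover, for every $a'>a$ there is a $C^1$ function $\psi$, with compact support in $(a,a')$ and $2m-2$ sign changes, such that $R(\delta_\psi,\theta)<R(\delta_{JS},\theta)$ for all values of the parameters.*

**Proof.** Consider the curve

$$\mathbf g(\mu)=\frac{(\partial_x^lk(\mu,t))_{1\le l\le2m-1}}{e^{-\mu}T_{2m-1}(\mu t)}\in\mathbb R^{2m-1}.$$

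By (2.2) it extends continuously to $[0,\infty]$, and $\mathbf g(\infty)$ is a positive multiple of the last basis vector. If $0$ were a convex combination of its points, (3.1) would hold. So a hyperplane strictly separates $0$ from this compact curve. This gives (3.2), and the leading coefficient of $Q$ is positive.

Now use (2.2) for large $\mu$ and continuity for bounded $\mu$. There are $c_0,c_1>0$ and a neighbourhood of $t$ on which, for all $\mu\ge0$,

$$Q(\partial_x)\partial_xk(\mu,x)\ge c_0e^{-\mu}T_1(\mu x)\ge c_1\sum_jP_j(\mu)A_j\frac{k_j(x)}{x}. \tag{3.3}$$

Take an interval $[x_0-h,x_0+h]$ in this neighbourhood, corresponding to a subinterval of $(a,a')$. With $y=(x-x_0)/h$, put

$$\varphi=(1-y^2)_+^{4m},\qquad \chi=\varepsilon\,Q(-\partial_x)\varphi. \tag{3.4}$$

On the interval, $h^{2m-2}Q(-\partial_x)\varphi=(1-y^2)^{2m+2}p_h(y)$, where $p_h$ is a polynomial of bounded degree. As $h\to0$, $p_h$ tends to a polynomial of degree $2m-2$, which has $2m-2$ simple zeros in $(-1,1)$ by Rolle's theorem. So we can fix $h$ so that $\chi$ has exactly $2m-2$ sign changes. We then have $\chi^2\le C\varepsilon^2\varphi$.

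Integrating by parts and using (3.3), we see that the right side of (2.3) is at least

$$(A\varepsilon-C\varepsilon^2/c_1)\int\varphi\,Q(\partial_x)\partial_xk\,dx.$$

For small $\varepsilon>0$ this is positive for every $\mu$. ■

**Lemma 4** *If a mixture with $m$ components has $2m-1$ critical points in $(0,t]$, then $N(a)\ge2m$.*

**Proof.** Let $F$ be this mixture, with parameters $\mu_1<\dots<\mu_m$. Put $f_{2i-1}=K(\mu_i,\cdot)$ and $f_{2i}=\partial_\mu K(\mu_i,\cdot)$. For $y\in I^{2m-1}$ define

$$\Delta_j(y)=\frac{\det[f_s(y_l)]_{l,\ s\ne j}}{\prod_{l<l'}(y_{l'}-y_l)},\qquad \Phi_y=\sum_{j=1}^{2m}(-1)^{j-1}\Delta_j(y)f_j.$$

The symmetric functions $\Delta_j$ are extended by continuity to repeated points. By Lemma 9, $\Delta_{2i}>0$, and $\Phi_y(x)$ is the product of $\prod_l(y_l-x)$ and a positive function.

We claim that $\Delta_{2i-1}/\Delta_{2i}$ is nondecreasing in each coordinate of $y$. Take $2m$ distinct points, two of which are $u<u'$. Let $M$ be the matrix of values of $f_1,\dots,f_{2m}$ at these points, with rows in increasing order. Denote minors by the deleted rows (above) and columns (below). The Desnanot-Jacobi identity reads

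$$M^{u}_{2i-1}M^{u'}_{2i}-M^{u}_{2i}M^{u'}_{2i-1}=\det M\cdot M^{u,u'}_{2i-1,2i}.$$

The right side is positive by Lemma 9, an empty minor being $1$. Deleting the row $u$ leaves the configuration containing $u'$. So the ratio increases when $u$ is replaced by $u'$, and the claim follows by continuity.

Let $y^0$ list the critical points of $F$. The functions $F'=-\sum\pi_if_{2i}$ and $\Phi_{y^0}$ have the same $2m-1$ zeros, so they are proportional by Lemma 9. Hence $\Delta_{2i-1}(y^0)=0$ for all $i$. By the claim,

$$\Delta_{2i-1}(y)\ge0\qquad\text{whenever all }y_l\ge t. \tag{3.5}$$

Suppose now that $\delta_\psi$ dominates $\delta_{JS}$, that $\chi$ vanishes on $(0,t]$, and that it has $r\le2m-1$ sign changes, at $t<x_1<\dots<x_r$. Set $x_0=t$. To the right of $x_r$, the function $\chi$ has constant sign and is not null. By (2.2), this is also the sign of $H(\mu)$ for large $\mu$. It is therefore positive, by Lemma 2.

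Take $y=(t,\dots,t,x_1,\dots,x_r)\in I^{2m-1}$. Then $\chi\Phi_y\le0$ almost everywhere. But (3.5) and Lemma 2 give

$$\int\chi\Phi_y=\sum_{i=1}^m\{\Delta_{2i-1}(y)H(\mu_i)-\Delta_{2i}(y)H'(\mu_i)\}>0,$$

a contradiction. ■

It is useful to express $(P_m)$ in terms of moments. Let $Y$ have generating function $Es^Y=\Omega(t)/\Omega(ts)$. It is Poisson for known $\sigma$ and negative binomial for unknown $\sigma$. For $w\ge0$, let $J_w$ have probabilities proportional to $\alpha_jw^j/j!$.

Given a mixture with $F(t)=1$, write $F/\Omega=\sum_ja_jx^{j+\nu}$ and define $Z$ by $P(Z=j+\nu)=\Omega(t)a_jt^{j+\nu}$. The laws of $Z-\nu$ obtained in this way are exactly the finite mixtures of laws of the $J_w$. Also, $EZ^l-EY^l$ is the value at $t$ of $\Omega\,(x\partial_x)^l\{(F-1)/\Omega\}$. Thus $(P_m)$ holds at $t$ if and only if one such $Z$ satisfies

$$EZ^l=EY^l\quad(l\le2m-2),\qquad EZ^{2m-1}\le EY^{2m-1}. \tag{3.6}$$

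**Theorem 5** *Let $p\ge3$, with $\sigma^2$ known or with $\sigma^2$ unknown and $n\ge1$. For each $m\ge1$ there is a smallest number $b_m$ such that some mixture of $m$ densities of $W$ has $2m-1$ critical points in $(0,b_m]$. These numbers satisfy $b=b_1<b_2<\cdots$ and $b_m\to\infty$. With $b_0=0$, we have for $a>0$ and $m\ge0$*

$$N(a)=2m\qquad\text{if } b_m\le a<b_{m+1}.$$

*For every $a'>a$, the minimum is attained by a $C^1$ function $\psi$ with compact support in $(a,a')$, which strictly reduces the risk everywhere. Finally, $a\ge b_m$ if and only if $(P_m)$ holds at $t$.*

**Proof.** Suppose that $(P_m)$ holds at $t$. By Lemma 10 we may take $F$ in (3.1) with at most $m$ components. If $F^{(2m-1)}(t)=0$, then $t$ is a critical point of multiplicity $2m-1$. Otherwise $F'<0$ just to the left of $t$, and there is a further critical point in $(0,t)$. In either case $F$ has $2m-1$ critical points in $(0,t]$, and hence exactly $m$ components.

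By Lemma 4, the existence of such a mixture implies $N(a)\ge2m$. By Lemma 3, $N(a)\ge2m$ implies $(P_m)$. So these three properties are equivalent.

The function $N$ is nondecreasing. If $N(a)<2m$, the correction of Lemma 3 also serves for slightly larger $a$. Hence $\{a:N(a)\ge2m\}$ is empty or is a closed half-line $[b_m,\infty)$. The value of $N$ and the statement on its attainment now follow from Lemma 3. It remains to study the thresholds.

*The first threshold is $b$.* For $W<b$ we have $k_j'>0$ for all $j$, and $k_0'$ vanishes at $W=b$.

*The thresholds are finite.* Suppose that a mixture $F$ with $m$ components has $F'$ of signs $+,-,\dots,+,-$ at $2m$ points. This holds for $m=1$. Take a point $x'$ to the right of these. By (2.2), adding a suitable multiple of $k(\mu,\cdot)$ with $\mu$ large makes $F'(x')>0$ and preserves the previous signs. The new mixture tends to $0$ at the right end of $I$, so its derivative is negative somewhere beyond $x'$. This proves the same property for $m+1$.

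*They increase strictly.* At the point $t$ corresponding to $b_{m+1}$, there is a mixture with exactly $m+1$ components and $F^{(l)}(t)=0$ for $1\le l\le2m$. At least $m$ of its parameters $\mu_i$ are positive. By Lemma 9, the Jacobian of $(F(t),\dots,F^{(2m-1)}(t))$ with respect to these $m$ parameters and their weights is nonzero. The implicit function theorem gives $(P_m)$ in a neighbourhood of $t$, so $b_m<b_{m+1}$.

*They tend to infinity.* Otherwise, for some $t$, (3.6) would give variables $Z\ge\nu$ whose moments converge to those of $Y$. The law of $Y$ is determined by its moments, so these variables would converge in law to $Y$. This contradicts $P(Y=0)>0$. ■

**Corollary 6** *Let $a\ge b$. For every $a'>a$, the estimator $\delta^+_{JS}$ is dominated by an estimator $\delta_{JS}^++\psi(W)X$ with $\psi$ supported in $(a,a')$. Among all dominating estimators of this form with $\psi=0$ on $(0,a]$, the least number of sign changes of $\psi$ is $N(a)\ge2$.*

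**Proof.** We have $\delta^+_{JS}=\delta_{JS}$ wherever $\psi\ne0$. So adding $\psi(W)X$ changes the two risks by the same amount. ■

### 3.2. Large dimension

We first follow a fixed threshold. Let $h_m$ be the largest zero of the Hermite polynomial of degree $m$ for the weight $e^{-u^2/2}$. Let $\lambda_m$ be the smallest zero of the Laguerre polynomial $L_m^{(n/2)}$.

**Theorem 7** *Fix $m\ge1$ and let $p\to\infty$.*

*(i) If $\sigma^2$ is known, then $(b_m-p)/\sqrt{2p}\to h_m$.*

*(ii) If $\sigma^2$ is unknown and $n$ is fixed, then $b_m/b\to(n+2)/(2\lambda_m)$. In particular, $N(a)$ stays bounded when $a/b$ does.*

**Proof.** In case (i) take $t=\nu+z\sqrt\nu$ and $s=\sqrt\nu$. In case (ii) take $a=\nu/z$ with $z>0$, and $s=\nu$. Then $(Y-\nu)/s$ converges, with all its moments, to a variable $Y_\infty$. This variable is $\mathcal N(z,1)$ in case (i), and $U/z-1$ with $U\sim\text{Gamma}(\eta)$ in case (ii). Let $\xi_1<\dots<\xi_m$ be the nodes of the Gauss quadrature formula for $Y_\infty$. Then $\xi_1=z-h_m$, respectively $\xi_1=\lambda_m/z-1$.

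Suppose that $\xi_1<0$, and put $\Pi(\xi)=\xi\prod_{i\ge2}(\xi-\xi_i)^2$. If (3.6) holds, then

$$0\le E\,\Pi((Z-\nu)/s)\le E\,\Pi((Y-\nu)/s).$$

The last term tends to $E\,\Pi(Y_\infty)$, which is negative by the quadrature formula. So $a<b_m$ for large $p$.

Suppose that $\xi_1>0$. No nonzero polynomial of degree at most $2m-1$ is nonnegative on $(0,\infty)$ and vanishes at all the nodes. Hence the vector of the first $2m-1$ moments of $Y_\infty$ is interior to the convex hull of finitely many points $(\xi,\dots,\xi^{2m-1})$ with $\xi>0$.

For each such $\xi$, take $w=\xi\nu^{3/2}$ in case (i) and $w=\xi\nu$ in case (ii). The ratio $P(J_w=j+1)/P(J_w=j)$ decreases in $j$, and tends to $\xi/u$ when $j/s\to u>0$. So $J_w/s\to\xi$ with all its moments. For large $p$, a mixture of these laws therefore satisfies (3.6) with equality, and $a\ge b_m$.

This proves the two limits. The last assertion follows since $\lambda_m\to0$. ■

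We now place the correction at $a\approx(1+c)b$. Put $\beta=1$ if $\sigma^2$ is known. If $\sigma^2$ is unknown, suppose that $n/p\to\gamma\in(0,\infty)$ and put $\beta=\gamma/(1+c+\gamma)$. For $\ell>0$ define

$$\rho_1=\sqrt{1+\ell^2},\qquad\rho_2=\sqrt{\beta^2+\ell^2},\qquad D=(1+\beta)(1+c\beta),$$

$$B(\ell)=\frac{D}{\rho_1(\rho_1+\rho_2)}-\rho_1,\qquad \tau(\ell)=\frac{D\ell^2}{\beta\rho_1(\rho_2+\beta\rho_1)}+1-\frac{\rho_2}{\beta}. \tag{3.7}$$

The function $B$ decreases from $B(0)=c\beta>0$. So the equation $B(\ell)=\ell$ has a unique positive root $\ell_*$.

**Theorem 8** *Let $p\to\infty$ and $a/b\to1+c$ with $c>0$. Suppose that $\sigma^2$ is known, or that $\sigma^2$ is unknown and $n/p\to\gamma\in(0,\infty)$. Then*

$$\lim\frac{N(a)}{p}=\frac{\tau(\ell_*)}2>0.$$

*For known $\sigma^2$, this limit is the number $\kappa(c)$ of (1.2).*

**Proof.** The last statement follows by setting $\beta=1$ and $\ell_*=\sinh y$. For the first, fix $\ell\ne\ell_*$ with $B(\ell)>0$ and write $\tau=\tau(\ell)$, which is positive by Lemma 11. Let $d=2m-1$ be the largest odd integer not exceeding $\tau\nu$. We show that, for large $p$,

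$$N(a)\ge2m\ \text{ if }\ell<\ell_*,\qquad N(a)\le2m\ \text{ if }\ell>\ell_*.$$

Letting $\ell\to\ell_*$ then proves the theorem.

*Step 1: an integral representation.* For unknown $\sigma$, we have $t\to t_0=1-\beta$.

By a *contour* we mean a path in $\operatorname{Im}v\ge0$ together with its mirror image, oriented counterclockwise about $0$. The path starts at a real point $v_0>0$, avoids $0$, and ends with a horizontal half-line going left. For unknown $\sigma$ we also require that $v_0<1/t_0$ and that the path avoid $1/t_0$. Powers take their principal values in each open half-plane and are extended to its boundary by continuity.

For $x$ near $t$ and $p$ large, Hankel's formula gives

$$k_j(x)=\frac1{2\pi i}\int\frac{\Omega(x)}{\Omega(xv)}\,v^{-j-\nu-1}dv.$$

For unknown $\sigma$, this follows by first writing $(1-xv)^{-\eta}=\Gamma(\eta)^{-1}\int_0^\infty e^{-s(1-xv)}s^{\eta-1}ds$ on a contour in $\operatorname{Re}v<1/x$, and then deforming the contour.

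Let $L$ be a complex linear combination of the derivatives in $x$ of orders $0,\dots,d$, evaluated at $t$. Put $f(v)=v^{-\nu}L\{\Omega(x)/\Omega(xv)\}$. Then $f(1)=L1$, and

$$Lk(\mu,\cdot)=\frac1{2\pi i}\int f(v)\,e^{\mu(1/v-1)}\frac{dv}v. \tag{3.8}$$

According as $\sigma$ is known or unknown,

$$f(v)=q(v)\,v^{-\nu}e^{t(v-1)}\qquad\text{or}\qquad f(v)=q(v)\,v^{-\nu}\Big(\frac{1-t}{1-tv}\Big)^{\eta+d},$$

where $q$ is a polynomial of degree at most $d$. The map $L\mapsto q$ is a linear bijection. Indeed, the $l$-th derivative multiplies $\Omega(t)/\Omega(tv)$ by a polynomial of exact degree $l$ in $v$, respectively in $1/(1-tv)$.

Moreover $\nu^{-1}\log|f/q|\to V$, where respectively

$$V(v)=(1+c)(\operatorname{Re}v-1)-\log|v|\qquad\text{or}\qquad V(v)=-\log|v|-(\gamma+\tau)\log\Big|\frac{1-t_0v}{\beta}\Big|. \tag{3.9}$$

The convergence is locally uniform away from the singularities of $V$. For large $|v|$ the error is $o(1)|v|$, respectively $o(1)\log|v|$.

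Below we use the disc $\mathcal D$, the arc $\mathcal A$, the functions $G,\widetilde G$ and the contours $\mathcal C_\pm$ of Lemma 11.

*Step 2: $\ell<\ell_*$.* Suppose that $N(a)<2m$ for infinitely many $p$. Then $(P_m)$ fails, and (3.2) provides $L$ with $L1=0$ and $Lk(\mu,\cdot)>0$ for all $\mu\ge0$. Normalize it so that $\max_{\mathcal A}|f|=1$.

The function $\nu^{-1}\log|q|-(G-V)$ is subharmonic off $\mathcal A$ and bounded above at infinity. It is at most $o(1)$ on $\mathcal A$. By the maximum principle it is at most $o(1)$ everywhere. Hence $|f|\le e^{\nu G/2}$ on $\mathcal C_-$ for large $p$, and $\int_{\mathcal C_-}|f|\,|dv|\to0$.

Let $\zeta\in\mathcal A$, so that $1/\zeta-1$ is purely imaginary. Apply (3.8) with a contour outside $\mathcal D$. On such a contour $\operatorname{Re}(1/v-1)$ is bounded above by a negative constant, so we may integrate in $\mu$ under the integral sign. Moving the contour to $\mathcal C_-$ afterwards, we get

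$$\int_0^\infty Lk(\mu,\cdot)\,e^{-\mu(1/\zeta-1)}d\mu=\zeta f(\zeta)+\frac{\zeta}{2\pi i}\int_{\mathcal C_-}\frac{f(v)}{v-\zeta}\,dv=\zeta f(\zeta)+o(1),$$

uniformly in $\zeta\in\mathcal A$. At $\zeta=1$ this is $o(1)$, since $f(1)=0$. Because $Lk>0$, the modulus of the left side is largest at $\zeta=1$. Since $|\zeta|\ge1/\rho_1$ on $\mathcal A$, we obtain $\max_{\mathcal A}|f|\to0$, a contradiction.

*Step 3: $\ell>\ell_*$.* Let $\omega$ be the measure of Lemma 11(c). Choose $\zeta_1,\dots,\zeta_d$ in its support so that $\nu^{-1}$ times their counting measure converges weakly to $\omega$. Put

$$q(v)=\prod_{i=1}^d\frac{v-\zeta_i}{1-\zeta_i}.$$

The kernel $\log|v-\zeta|$ is upper semicontinuous, $\widetilde G-V$ is continuous, and $1\notin\operatorname{supp}\omega$. Therefore $\nu^{-1}\log|q|\le\widetilde G-V+o(1)$ uniformly on compact sets, with an error $o(1)\log|v|$ at infinity. So $|f|\le e^{\nu\widetilde G/2}$ on $\mathcal C_+$ for large $p$. By (3.8), the corresponding $L$ satisfies, for some $c_0>0$ independent of $p$,

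$$L1=1,\qquad|Lk(\mu,\cdot)|\le e^{-c_0(\nu+\mu)}\quad(\mu\ge0). \tag{3.10}$$

Suppose that $N(a)\ge2m+2$ for infinitely many $p$. By $(P_{m+1})$ and Lemma 10, there is a mixture $F=\sum\pi_ik(\mu_i,\cdot)$ with at most $m$ components such that $F(t)=1$ and $F^{(l)}(t)=0$ for $1\le l\le d$. It can have no critical point other than $t$, so $F\le1$. In particular, $\pi_i\sup_xk(\mu_i,x)\le1$.

For known $\sigma$, $k(\mu,\cdot)$ is a density with mean $\mu+\nu+1$. By Markov's inequality its supremum is at least $1/\{4(\mu+\nu+1)\}$. For unknown $\sigma$, Jensen's inequality gives

$$\int_0^1k(\mu,x)\,dx=\sum_j\frac{\eta\,P_j(\mu)}{(j+\nu+\eta)(j+\nu+\eta+1)}\ge\frac1{(\mu+\nu+\eta+1)^2}.$$

In both cases $\pi_i\le C(\mu_i+p)^2$, with $C$ independent of $p$. Now (3.10) gives

$$1=L1=LF\le Cm\sup_{\mu\ge0}(\mu+p)^2e^{-c_0(\nu+\mu)}\longrightarrow0,$$

a contradiction. Since $N(a)$ is even, $N(a)\le2m$. ■

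## IV. Numerical illustration

All values in this section are for known $\sigma$ and come from the formulas above.

Take $m=2$ and $t>\nu$. For $Y$ Poisson with mean $t$,

$$\min_sE(Y-\nu)(Y-s)^2=t\Big(t-\nu+1-\frac{t}{t-\nu}\Big).$$

This is negative when $t<\nu+\sqrt\nu$, and then (3.6) cannot hold. So in every dimension $p\ge3$,

$$N(a)=2\qquad\text{for}\quad p-2\le a<p-2+\sqrt{2(p-2)}.$$

By Theorem 7, the next jumps occur at $p+h\sqrt{2p}+o(\sqrt p)$, with $h=1$, $\sqrt3$, $\sqrt{3+\sqrt6}$, and so on.

Rational values of $e^y$ in (1.2) give rational values of the limit.

| $e^y$ | $3/2$ | $2$ | $3$ |
|---|---|---|---|
| $c$ | $73/96$ | $17/8$ | $22/3$ |
| $\kappa(c)$ | $17/192$ | $7/16$ | $7/3$ |

Also $\kappa(1)\approx0.138$. We have $\kappa(c)\sim c^2/4$ as $c\to0$, and $\kappa(c)\sim c/2$ as $c\to\infty$.

## V. Appendix

**Lemma 9** *Let $\mathcal K$ be $k$ or $K$. For every $r\ge1$, the function*

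$$\frac{\det[\mathcal K(\mu_i,x_l)]_{i,l\le r}}{\prod_{i<l}(\mu_l-\mu_i)(x_l-x_i)}$$

*extends to a positive continuous function on $[0,\infty)^r\times I^r$. Hence the determinant is positive for increasingly ordered arguments, repeated arguments being replaced by successive derivatives. In particular, a nontrivial linear combination of $\mathcal K(\mu_i,\cdot)$ and $\partial_\mu\mathcal K(\mu_i,\cdot)$, for $m$ distinct $\mu_i$, has at most $2m-1$ zeros in $I$.*

**Proof.** Write $\mathcal K=e^{-\mu}g(x)\sum_jc_j(\mu x)^j$ with $c_j>0$. By the Cauchy-Binet formula, the quotient equals

$$\prod_ie^{-\mu_i}g(x_i)\sum_{j_1<\dots<j_r}c_{j_1}\cdots c_{j_r}\,s_{\mathbf j}(\mu_1,\dots,\mu_r)\,s_{\mathbf j}(x_1,\dots,x_r),$$

where the $s_{\mathbf j}$ are Schur polynomials. Their coefficients are nonnegative, and $s_{\mathbf j}=1$ for $\mathbf j=(0,\dots,r-1)$. ■

**Lemma 10** *For every mixture $F$, every $t\in I$ and every $m\ge1$, some mixture with at most $m$ components has the same derivatives of orders $0,\dots,2m-1$ at $t$.*

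**Proof.** We use the following result of Markov-Krein theory [8, Chapter II]. For a Tchebycheff system of $2m$ continuous functions on a compact interval, the $2m$ integrals of any positive measure are also those of a positive measure with at most $m$ atoms. By Lemma 9, the functions $\mu\mapsto\partial_x^lk(\mu,t)$, $0\le l\le2m-1$, form such a system on every interval $[0,M]$. ■

In the last lemma we use the notation (3.7) and (3.9), and the coordinate $z=1/v-1$. Let $\mathcal D$ be the disc $|v-\frac12|\le\frac12$, which corresponds to $\operatorname{Re}z\ge0$. Let $\mathcal A$ be the arc of its boundary corresponding to the segment $[-i\ell,i\ell]$.

**Lemma 11** *Suppose that $B=B(\ell)>0$. Then $\tau>0$, and there is a function $G$ with the following properties.*

*(a) $G=0$ on $\mathcal A$. The function $G-V$ is continuous and subharmonic in the $v$-plane, harmonic off $\mathcal A$, and equal to $\tau\log|v|+O(1)$ at infinity.*

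*(b) If $\ell<\ell_*$, then $G<0$ on a contour $\mathcal C_-$ which has $v_0<1$ and misses $\mathcal A$.*

*(c) If $\ell>\ell_*$, there is a positive measure $\omega$ of mass $\tau$, with compact support not containing $1$, whose potential is continuous, such that*

$$\widetilde G(v):=V(v)+\int\log\Big|\frac{v-\zeta}{1-\zeta}\Big|\,d\omega(\zeta)<0$$

*on a contour $\mathcal C_+$ lying outside $\mathcal D$.*

*For large $|v|$ on these contours, $G$ and $\widetilde G$ are at most $-|v|/2$ if $\sigma$ is known, and at most $-\log|v|$ if $\sigma$ is unknown.*

**Proof.** Let $s(z)=\sqrt{z^2+\ell^2}$ be the branch holomorphic off $[-i\ell,i\ell]$ with $s(z)\sim z$ at infinity. Put

$$\Theta(s)=\frac{s-B}{(s+\rho_1)(s+\rho_2)},\qquad G=\operatorname{Re}\int_{i\ell}^z\Theta(s(z'))\,dz'.$$

*Proof of (a).* The integrand is asymptotic to $1/z$ at infinity. Its only poles are $z=-1$ and $z=-\beta$.

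For known $\sigma$ these coincide, and

$$\Theta=\frac1{s+\rho_1}-\frac{1+c}{\rho_1^2(s+\rho_1)^2},\qquad s+\rho_1=\frac{1+z}{\rho_1}-\frac{\ell^2(1+z)^2}{2\rho_1^3}+\cdots$$

near $z=-1$. The principal part is therefore $-(1+c)/(1+z)^2+(1-\tau)/(1+z)$.

For unknown $\sigma$, we have $D=(1+\gamma)(1-\beta^2)$. With $E=(1+\gamma)/\rho_1$, this gives

$$\Theta=\frac{E}{s+\rho_1}-\frac{E-1}{s+\rho_2},\qquad \gamma+\tau=\frac{(E-1)\rho_2}{\beta}.$$

Since $s'=z/s$, the residues are $1+\gamma$ at $z=-1$ and $-(\gamma+\tau)$ at $z=-\beta$.

The residues are real, and $\Theta$ is real on both sides of the segment. So $G$ is single-valued, is invariant under conjugation, and vanishes on the segment. Comparison with (3.9) shows that the finite singularities of $G-V$ in the $v$-plane are removable, and that $G-V=\tau\log|v|+O(1)$ at infinity.

On the two sides of the segment, $s=\pm r$ with $0\le r\le\ell$. The jump of $\partial G/\partial\operatorname{Re}z$ across it is

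$$\Theta(r)-\Theta(-r)=\frac{r-B}{(\rho_1+r)(\rho_2+r)}+\frac{r+B}{(\rho_1-r)(\rho_2-r)},$$

which is positive for $r>0$. Hence $G-V$ is subharmonic with a nonzero Riesz measure. The mass of this measure is $\tau$, so $\tau>0$.

*A path to infinity.* For $z=i\xi$ with $\xi>\ell$, we have $s=ir$ with $r>0$. Up to a common positive factor,

$$\frac{\partial G}{\partial\xi}=r\{r^2-\rho_1\rho_2-B(\rho_1+\rho_2)\},\qquad \frac{\partial G}{\partial\operatorname{Re}z}=B(r^2-\rho_1\rho_2)+r^2(\rho_1+\rho_2). \tag{5.1}$$

So $G<0$ on $(i\ell,i\xi_1]$ for $\xi_1$ slightly larger than $\ell$. Let $\mathcal O$ be the component of $\{\operatorname{Re}z<0,\ z\neq-1,\ G<0\}$ adjacent to $i\xi_1$. It is bounded in $z$, because $G\to+\infty$ as $z\to\infty$. For unknown $\sigma$ it also stays away from $-\beta$, where $G\to+\infty$.

Suppose that $-1\notin\overline{\mathcal O}$. Then $G$ attains a negative minimum on $\overline{\mathcal O}$, and this is a local minimum relative to the closed left half-plane. Since $G$ is harmonic and nonconstant, the minimum lies on the imaginary axis, off the segment. There the first expression in (5.1) vanishes, so the second is positive. Thus $G$ decreases to the left, a contradiction.

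Hence $\mathcal O$ contains points with $|v|$ arbitrarily large. For unknown $\sigma$, $G=-(1+\gamma)\log|v|+O(1)$, so from such a point we may follow a circle and then the negative axis.

For known $\sigma$, $G=(1+c)\operatorname{Re}v+O(\log|v|)$ and $\partial G/\partial\operatorname{Re}v\to1+c$. A distant point of $\mathcal O$ therefore has $\operatorname{Re}v\le O(\log|v|)$. The horizontal half-line going left from it remains distant, and $G$ decreases along it at rate at least $1$.

In both cases we obtain a path from near $i\xi_1$ to $v=\infty$, outside $\mathcal D$, on which $G$ is negative and has the stated decay. By symmetry, this path and those below can be folded into the half-plane $\operatorname{Im}v\ge0$.

*Proof of (b).* Here $B>\ell$, so $\Theta<0$ on $[0,\ell]$. Take $\xi_1-\ell$ and $\varepsilon'>0$ small. Then $\partial G/\partial\operatorname{Re}z<0$ on the rectangle $0<\operatorname{Re}z\le\varepsilon'$, $0\le\operatorname{Im}z\le\xi_1$, and hence $G<0$ there. Go from $z=\varepsilon'$ to $\varepsilon'+i\xi_1$, then to $-\varepsilon'+i\xi_1$, and follow the preceding path.

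*Proof of (c).* Here $0<B<\ell$, so $\Theta(\ell)>0>\Theta(-\ell)$. Thus $G\ge2c_0|\operatorname{Re}z|$ on a disc $|z|\le r_0<\beta$, for some $c_0>0$. The harmonic function $\Pi=c_0\operatorname{Re}(z+z^2)$ is smaller than $G$ on $|z|=r_0$. Choose $\varepsilon>0$ with $\Pi<G-\varepsilon$ on this circle, and define

$$\widetilde G=\max(G-\varepsilon,\Pi)\ \text{ for }|z|\le r_0,\qquad \widetilde G=G-\varepsilon\ \text{ elsewhere}.$$

The function $\widetilde G-V$ is continuous and subharmonic, and equals $\tau\log|v|+O(1)$ at infinity. It is harmonic outside a compact set and near $v=1$, where it vanishes. The Riesz representation gives the required measure $\omega$.

Finally, $\Pi<0$ when $-1<\operatorname{Re}z<0$. So $\widetilde G<0$ wherever $\operatorname{Re}z<0$ and $G<\varepsilon$. For small $\varepsilon'>0$, go from $z=-\varepsilon'$ to $-\varepsilon'+i\xi_1$ and follow the preceding path. ■

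## VI. Conclusion

The local corrections of [2] are the first case of a general rule. The James-Stein estimator can be improved on any interval of values of $W$, and so can its positive part beyond $b$. The least number of sign changes is always even. Half of it is the largest $m$ for which a mixture of $m$ densities of $W$ has $2m-1$ critical points to the left of the interval. In the regime of [5], this number is proportional to $p$ when $\sigma^2$ is known or $n/p$ has a finite positive limit, and it is bounded when $n$ is fixed.

These results concern corrections of the form (1.1). We have not estimated the size of the risk reduction, and we make no claim that it matters in practice. It remains to find the growth of $N(a)$ for fixed $p$ as $a\to\infty$, and to treat $n\to\infty$ with $n/p\to0$ or $n/p\to\infty$.
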